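# Minimax Regret under Worst-Case Consensus Error in the Dual Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized Anytime Minibatch with Delayed Gradients (AMB-DG), each worker chooses its parameters from a private copy of the running sum of all gradients. The existing analysis assumes that every copy is within $\delta$ of the true sum, and charges regret of order $\delta\sqrt T$ over $T$ epochs. We ask what the best parameter update can achieve from this guarantee alone. We consider smooth convex losses, worst-case errors, worst-case convex domains of unrestricted dimension, and randomized rules in which each worker sees only its own copies. We give a rule for which the error adds $O(\delta^{2/3}T^{1/3})$ regret. Our main result is that, with two or more workers and equal minibatches, every rule has regret $\Omega(\delta^{2/3}(T/\log T)^{1/3})$ as $T$ grows. This order, including the logarithm, is attained for a fixed number of workers with equal minibatches and noiseless gradients. With on the order of $(T/\delta)^{2/3}$ workers or more, the logarithm disappears from the lower bound.

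## I. Introduction

Distributed learning systems often separate communication from optimization. A protocol aggregates the gradients of all workers, and each worker turns the aggregate into a parameter vector. Without a master, the aggregation is imperfect and different workers receive different answers.

Al-Lawati and Draper [1] analyze AMB-DG in this way. The protocol enters their decentralized regret bound through a staleness $\tau$ and a bound $\delta$ on the error in each worker's dual variable. The error contributes $2J\delta\bar b^{3/2}\sqrt m$ [1, Thm. V.1]. Here $J$ is a Lipschitz constant, $\bar b$ is the mean minibatch size, and $m=\bar bT$. That bound has the optimal order $\sqrt m$ only if $\delta=O(1)$.

We determine how far the dependence on $\delta$ can be improved by changing the parameter update. The errors are arbitrary subject to the bound $\delta$. A worker may use all its past dual variables and shared randomness, but nothing else. We suppress the other problem parameters in this summary.

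1. A block version of dual averaging pays $O(\delta^{2/3}T^{1/3})$ for the error.
2. With $n\ge2$ workers and equal minibatches, every rule pays $\Omega(\delta^{2/3}(T/\log T)^{1/3})$ on some high-dimensional problem.
3. For fixed $n\ge2$, equal minibatches and noiseless gradients, a second rule attains this lower bound.
4. For $n\gtrsim(T/\delta)^{2/3}$, the lower bound rises to $\Omega(\delta^{2/3}T^{1/3})$. With equal minibatches and sufficiently large noise, it holds even if workers may inspect their own gradients.

Sec. II reviews earlier work, and Sec. III gives the model and both rules. Sec. IV states the first three results and Sec. V the fourth. Sec. VI concludes, and the appendices contain the proofs.

## II. Related Work

Duchi, Agarwal and Wainwright [2] bound the error of distributed dual averaging through the deviations of the local dual variables. Tsianos and Rabbat [3] and Ferdinand et al. [4] obtain optimal regret for smooth losses by running enough consensus rounds to keep these deviations small. The analysis in [1] combines this approach with the delayed-gradient analysis of [5]. Recent near-optimal methods such as [6] design the communication and the update together. We instead hold the communication guarantee fixed.

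The closest upper bounds come from error feedback, where the accumulated gradient error is also controlled [7]. Danilova and Gorbunov [8, Cor. 2.3] obtain an optimality gap with a $(\delta/T)^{2/3}$ term for unconstrained problems. The accelerated method of Gao et al. [9] also has a $T^{-2/3}$ term. The same authors analyze inexact dual averaging with constraints [10], where their strongest bound concerns virtual iterates.

The exponent in our first result is therefore familiar. That result covers constraints, the points actually played, private errors and staleness together. In [7]–[10], all workers share one iterate, and the $T^{-2/3}$ term is not shown to be necessary. Ahn et al. [11] prove lower bounds on the distance between two runs with inexact gradients, whereas we bound the loss of workers that interact. To our knowledge, results 2–4 are new.

We borrow regularized and accelerated dual averaging from Xiao [12], and averaging weights in the style of Chambolle and Dossal [13]. The lower bounds use random rotations as in [14], and Sec. V uses a smoothed maximum as in [15]. One step of our second rule is modeled on optimistic selection in bandit algorithms.

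## III. Model and Update Rules

### A. System Model

The goal is to minimize $F(w)=\mathbb E_P[f(w,x)]$ over $\mathcal W\subset\mathbb R^d$. In epoch $t$, worker $i\in[n]$ plays $w_i(t)\in\mathcal W$ and processes $b_i(t)$ fresh samples from $P$.

The $b_i(t)$ are i.i.d. and independent of the samples and the past. Their sum $b(t)$ has mean $\bar b$ and satisfies $b(t)\ge\hat b>0$. We say that minibatches are *equal* if $b_i(t)=\bar b/n$ always, and then take $\hat b=\bar b$. The exact dual variable is

$$
z(t)=\sum_{t'\le t}\frac1{b(t')}\sum_{i=1}^n\sum_{s=1}^{b_i(t')}\nabla f\big(w_i(t'),x_i(t',s)\big).
$$

A *consensus layer* gives worker $i$ a vector $z_i(t)$ with

$$
\|z_i(t)-z(t)\|\le\delta. \tag{1}
$$

The layer may depend on the problem and on the history through epoch $t$.

An *update rule* chooses $w_i(t)$ as a measurable function of $i$, the vectors $z_i(1),\dots,z_i(t-\tau-1)$, and shared randomness. It may use $\mathcal W$, $T$ and the numerical parameters of the problem. The parameter update of AMB-DG is such a rule.

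Let $w^*$ minimize $F$ on $\mathcal W$, and write $\operatorname{avg}_i$ for the average over workers. The regret $R(T)$ sums $f(w_i(t),x)-f(w^*,x)$ over all processed samples, so

$$
\mathbb E R(T)=\bar b\sum_{t=1}^T\mathbb E\operatorname{avg}_i\big[F(w_i(t))-F(w^*)\big].
$$

### B. Algorithmic Description

*Basic rule.* Let $L$ be the smoothness constant and $\Pi$ the projection onto $\mathcal W$. Fix an integer $B\ge\tau+1$ and a number $\lambda\ge0$. Block $k$ has $kB$ epochs and ends at $t_k=Bk(k+1)/2$. Set

$$
\beta_k=60LB+\lambda t_k,\qquad \theta_k=\frac3{k+2},\qquad \mu_k=\frac{(k-1)(k-2)}{(k+1)(k+2)}.
$$

With $\tilde z_{i,k}=z_i(t_k)$, worker $i$ computes

$$
\begin{aligned}
v_{i,k}&=\Pi(-\tilde z_{i,k}/\beta_k),\\
u_{i,k}&=(1-\theta_k)u_{i,k-1}+\theta_kv_{i,k},\\
y_{i,k}&=\mu_ku_{i,k-2}+(1-\mu_k)v_{i,k-2}.
\end{aligned}\tag{2}
$$

Vectors with index $k\le0$ are zero. The worker plays $y_{i,k}$ throughout block $k$. This point uses only blocks up to $k-2$, so it is available despite the staleness.

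*Anchored rule.* This rule has three phases, which Appendix A-C specifies fully.

1. The workers run the basic rule with a shared random $\lambda$. They obtain *anchors* $p_i$ that have small loss and lie very close to each other.
2. They play their anchors to measure the average gradient there.
3. They restart (2) with $\lambda=0$. In each block, they take turns returning briefly to their anchors. This tells each worker how its own gradient differs from the average. Among the dual variables consistent with its observations, it picks the one most favorable for that difference.

## IV. Regret Results

### A. Preliminaries

We assume that $\mathcal W$ is closed and convex, with $0\in\mathcal W\subseteq\{\|w\|\le D\}$. Each $f(\cdot,x)$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$. On $\mathcal W$, the gradient variance is at most $\sigma^2$ and $\|\nabla F\|\le LD$. The last condition can always be arranged by increasing $L$.

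The minimax regret is

$$
\mathcal R^*=\sup_{d,\mathcal W}\ \inf_{\text{rule}}\ \sup_{f,P,\text{layer}}\mathbb ER(T).
$$

For $\delta>0$, define

$$
\Lambda=\frac{LDT}{\delta},\qquad \varepsilon_0=\frac{\tau+1}{T}+\frac{\sigma}{LD\sqrt{T\hat b}}.
$$

Note that $mLD^2\Lambda^{-2/3}=\bar b\,(L\delta^2D^4T)^{1/3}$. The constants $c,C>0$ are absolute.

### B. Upper and Lower Bounds

**Theorem IV.1.** *For every $n$, the basic rule with $\lambda=0$ and a suitable $B$ satisfies*

$$
\mathbb ER(T)\le C\,mLD^2\big(\varepsilon_0+\Lambda^{-2/3}\big).
$$

*If all workers always receive the same vector, another choice of $B$ replaces $\Lambda^{-2/3}$ by $\Lambda^{-4/5}$.*

The next theorem is our main result.

**Theorem IV.2.** *For every $n\ge2$ and equal minibatches,*

$$
\mathcal R^*\ge c\,mLD^2\min\Big\{1,\ \varepsilon_0+\big(\Lambda^2\log(2+\Lambda)\big)^{-1/3}\Big\}.
$$

The logarithm cannot be removed.

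**Theorem IV.3.** *Suppose that minibatches are equal, $\sigma=0$, $\tau<T$, $\delta\ge LDT^{-1/6}$ and $2\le n\le\Lambda^{1/7}$. Then, up to absolute constant factors,*

$$
\mathcal R^*\asymp\bar b\left[(\tau+1)LD^2+\Big(\frac{L\delta^2D^4T}{\log\Lambda}\Big)^{1/3}\right].
$$

*The anchored rule attains this order.*

Theorems IV.1 and IV.2 immediately give the following.

**Corollary IV.4.** *Fix $n\ge2$, equal minibatches, and all parameters except $T$ and $\delta$. Regret $O(\sqrt m)$ is achievable if $\delta=O(m^{1/4})$, and only if $\delta=O(m^{1/4}\sqrt{\log m})$.*

### C. Discussion

The lower bound is caused by disagreement. For fixed $\delta$ and $\tau$ and no noise, Theorem IV.1 gives regret $O(T^{1/5})$ when the error is common to all workers. Two private errors raise the regret to order $(T/\log T)^{1/3}$.

In the hard instance, two workers sit on opposite slopes of a narrow valley. Both incur loss, but their gradients cancel in $z(t)$. Either could discover the valley by retreating toward the origin, so the instance makes that retreat expensive.

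This penalty produces the logarithm. A convex penalty that falls from nearly constant size to $T^{-\Omega(1)}$ over unit distance must somewhere have slope $\Omega(\log T)$ times its value. There the workers receive an unusually strong signal per unit of regret. The anchored rule exploits this on every problem.

The lower bounds concern the guarantee (1). They apply to any analysis that uses only this guarantee, but a particular protocol with more structure may do better. Theorem IV.2 also needs the restriction on what a worker sees, since a worker with access to its own noiseless gradients could ignore the network.

## V. Extension to Large Networks

In a large network, one worker's gradient barely affects $z(t)$. The construction then needs no penalty for retreating.

**Theorem V.1.** *If $n\ge\max\{2,\Lambda^{2/3}\}$, then for every minibatch distribution*

$$
\mathcal R^*\ge \tfrac1{80}\,mLD^2\min\{1,\Lambda^{-2/3}\}.
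$$

*If minibatches are equal and $\sigma^2\ge8L^2D^2m/n$, this also holds for rules in which each worker sees all its own past stochastic gradients.*

For equal minibatches and such $n$, Theorems IV.1, IV.2 and V.1 give

$$
\mathcal R^*\asymp mLD^2\min\{1,\varepsilon_0+\Lambda^{-2/3}\}.
$$

The noise condition says that the statistical error $\sigma D/\sqrt{m/n}$ of an isolated worker is at least of order $LD^2$. It describes the regime in which cooperation is indispensable.

## VI. Conclusion

We determined the minimax regret of update rules that rely only on a uniform bound on the dual consensus error. For two or more workers with equal minibatches, the bounds match within a factor $\log^{1/3}(2+\Lambda)$. They match within constants for large networks, and for small networks under the conditions of Theorem IV.3.

The logarithm remains undetermined for intermediate network sizes and for small networks with noise. The hard domain in Theorem IV.2 is part of the positive semidefinite cone. We have not determined the small-network rate on a Euclidean ball.

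## Appendix A: Upper Bound Proofs

In both appendices we rescale so that $L=D=1$ and $\Lambda=T/\delta$. Put $\phi=F-F(w^*)$. Then $0\le\phi\le2$ on $\mathcal W$, and $\phi(0)\le1$.

The *cost* of an epoch is $\operatorname{avg}_i\phi(w_i(t))$. Expected regret is $\bar b$ times expected total cost. Costs are nonnegative, so we may extend a run beyond epoch $T$, using an exact layer.

We use the following inequality for convex $1$-smooth functions on $\mathbb R^d$ [16, Thm. 2.1.5]:

$$
F(y)+\langle\nabla F(y),w-y\rangle\le F(w)-\tfrac12\|\nabla F(y)-\nabla F(w)\|^2. \tag{3}
$$

### A. Two Lemmas

Write $d_{i,k}=v_{i,k}-v_{i,k-1}$. We omit $i$ when considering one worker. Sums over $k$ run from $1$ to $K$.

**Lemma A.1.** *For any $v_1,\dots,v_K\in\mathcal W$, the last two recursions in (2) give*

$$
\sum\frac{k}{\theta_k}\|u_k-y_k\|^2\le27\sum\|d_k\|^2, \tag{4}
$$

$$
\sum k\,\phi(y_k)\le3+11\sum k\,\phi(u_k)+27\sum\|d_k\|^2. \tag{5}
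$$

*Proof.* We have $u_k-y_k=\theta_kd_k+(1-\mu_k)d_{k-1}$ and $1-\mu_k\le2\theta_k$. Hence

$$
\|u_k-y_k\|^2\le3\theta_k^2\big(\|d_k\|^2+2\|d_{k-1}\|^2\big).
$$

Since $k\theta_k\le3$, this gives (4).

For (5), write $\phi=\ell+H$ with $\ell(w)=\langle\nabla F(w^*),w-w^*\rangle$. Then $\ell\ge0$ on $\mathcal W$, and (3) gives $H\ge\frac12\|\nabla H\|^2$. By smoothness,

$$
H(y_k)\le2H(u_k)+\|u_k-y_k\|^2.
$$

For $k\ge3$ we have $\theta_{k-2}\ell(v_{k-2})\le\ell(u_{k-2})$. Therefore

$$
\ell(y_k)\le\ell(u_{k-2})+2\theta_k\ell(v_{k-2})\le3\ell(u_{k-2}).
$$

It follows that $\phi(y_k)\le3\phi(u_{k-2})+2\phi(u_k)+\|u_k-y_k\|^2$ for $k\ge3$. Multiply by $k$ and sum, using $k\le3(k-2)$, inequality (4), and $y_1=y_2=0$. ∎

Let $F_\lambda=\phi+\frac\lambda2\|\cdot\|^2$, with minimizer $w^\lambda$ and minimum $V(\lambda)$ on $\mathcal W$. Define

$$
h_k=\operatorname{avg}_i\nabla F(y_{i,k}),\qquad \gamma_{i,k}=\nabla F(y_{i,k})-h_k,
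$$

$$
Q_k=\operatorname{avg}_i\|\nabla F(y_{i,k})-\nabla F(w^\lambda)\|^2.
$$

**Lemma A.2.** *Let $Z_k=\sum_{l\le k}(lBh_l+\xi_l)$. Suppose that, given the history through block $k-1$, the vector $\xi_k$ has mean zero and second moment at most $kB(\sigma^2/\hat b+Q_k)$. Run (2) with vectors $\tilde z_{i,k}$ that are determined by the history through block $k$ and satisfy $\|\tilde z_{i,k}-Z_k\|\le\delta'$. Put*

$$
r_k=\mathbb E\operatorname{avg}_iF_\lambda(u_{i,k})-V(\lambda),\qquad S=\mathbb E\operatorname{avg}_i\sum\|d_{i,k}\|^2,
$$

$$
\chi_k=\operatorname{avg}_i\big\langle\gamma_{i,k},\,v_{i,k}-\Pi(-Z_k/\beta_k)\big\rangle.
$$

*Then*

$$
\frac B3\sum kr_k+\frac23t_Kr_K+\frac32BS\le\Gamma, \tag{6}
$$

*where*

$$
\Gamma=30B+\frac{K\delta'^2+t_K\sigma^2/\hat b}{30B}+\sum kB\,\mathbb E\big[\chi_k-\tfrac14Q_k\big].
$$

*Moreover, $\chi_k-Q_k/4\le(\delta'/60B)^2$.*

*Proof.* Fix a worker and let $\rho_k=F_\lambda(u_k)-V(\lambda)$. Bound $F(u_k)$ by smoothness at $y_k$, and split the linearization along $u_k=(1-\theta_k)u_{k-1}+\theta_kv_k$. Convexity and (3) give

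$$
\begin{aligned}
\rho_k\le{}&(1-\theta_k)\rho_{k-1}+\tfrac12\|u_k-y_k\|^2-\tfrac{\theta_k}2\|\nabla F(y_k)-\nabla F(w^\lambda)\|^2\\
&+\theta_k\Big[\langle\nabla F(y_k),v_k-w^\lambda\rangle+\tfrac\lambda2\big(\|v_k\|^2-\|w^\lambda\|^2\big)\Big].
\end{aligned}
$$

Multiply by $kB/\theta_k$, sum over $k$, and average over workers. Using (4) and $\operatorname{avg}_i\gamma_{i,k}=0$, we obtain

$$
\frac B3\sum kr_k+\frac23t_Kr_K\le\mathbb E\operatorname{avg}_iI_i+\frac{27}2BS+\sum kB\,\mathbb E\big[\chi_k-\tfrac12Q_k\big], \tag{7}
$$

where

$$
I_i=\sum kB\Big[\langle h_k,v_{i,k}-w^\lambda\rangle+\tfrac\lambda2\big(\|v_{i,k}\|^2-\|w^\lambda\|^2\big)\Big].
$$

The point $v_k$ minimizes $\psi_k(w)=\langle\tilde z_k,w\rangle+\frac{\beta_k}2\|w\|^2$ on $\mathcal W$. Thus $\psi_k(w)\ge\psi_k(v_k)+30B\|w-v_k\|^2$ for $w\in\mathcal W$. Apply this with $w=v_{k+1}$ for $0\le k<K$, and with $w=w^\lambda$ for $k=K$. Adding the inequalities gives

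$$
\begin{aligned}
&\sum\big[(\psi_k-\psi_{k-1})(v_k)-(\psi_k-\psi_{k-1})(w^\lambda)\big]\\
&\qquad\le30B\Big(1-\sum\|d_k\|^2-\|v_K-w^\lambda\|^2\Big).
\end{aligned}
$$

Let $e_k=\tilde z_k-Z_k$, so $e_0=0$. The left side equals $I_i+\sum\langle e_k-e_{k-1}+\xi_k,v_k-w^\lambda\rangle$. Summation by parts and Young's inequality give

$$
\begin{aligned}
-\sum\langle e_k-e_{k-1},v_k-w^\lambda\rangle
&=\sum\langle e_{k-1},d_k\rangle-\langle e_K,v_K-w^\lambda\rangle\\
&\le\frac{15B}2\Big(\sum\|d_k\|^2+\|v_K-w^\lambda\|^2\Big)+\frac{K\delta'^2}{30B}.
\end{aligned}
$$

Since $v_{k-1}$ is determined before block $k$,

$$
-\mathbb E\langle\xi_k,v_k-w^\lambda\rangle=-\mathbb E\langle\xi_k,d_k\rangle\le\frac{15B}2\mathbb E\|d_k\|^2+\frac{\mathbb E\|\xi_k\|^2}{30B}.
$$

Consequently,

$$
\mathbb E\operatorname{avg}_iI_i\le30B-15BS+\frac{K\delta'^2+t_K\sigma^2/\hat b+\sum kB\,\mathbb EQ_k}{30B}.
$$

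Substituting in (7) proves (6), because $1/(30B)\le1/4$.

The last assertion follows from Young's inequality, the bound $\operatorname{avg}_i\|\gamma_{i,k}\|^2\le Q_k$, and the nonexpansiveness of $\Pi$. ∎

For $\lambda=0$, inequalities (5) and (6) give

$$
\mathbb E\operatorname{avg}_i\sum kB\,\phi(y_{i,k})\le3B+33\Gamma. \tag{8}
$$

We will also use one fact about the blocks. If $T'\ge B$ and $K$ is the first index with $t_K\ge T'$, then $KB\le t_K\le3T'$ and $K\le\sqrt{6T'/B}$.

### B. Proof of Theorem IV.1

Take $Z_k=z(t_k)$. In an epoch of block $k$, the increment of $z$ has conditional mean $h_k$, because $\mathbb E[b_i(t)/b(t)]=1/n$. Sampling contributes at most $\sigma^2/\hat b$ to its variance. By Jensen's inequality, the random weights $b_i(t)/b(t)$ contribute at most $Q_k$. So Lemma A.2 applies with $\delta'=\delta$.

Choose

$$
B=\Big\lceil\tau+1+\sigma\sqrt{T/\hat b}+\delta^{2/3}T^{1/3}\Big\rceil.
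$$

If $B>T$, the trivial cost bound $2T$ suffices. Otherwise let $K$ be the first index with $t_K\ge T$. Then

$$
\Gamma=O\Big(B+\frac{T\sigma^2}{\hat bB}+\frac{T\delta^2}{B^2}\Big)=O(B),
$$

and (8) proves the first claim.

If all workers receive the same vector, then $\chi_k=0$. The only term involving $\delta$ is $K\delta^2/(30B)=O(\delta^2T^{1/2}B^{-3/2})$. We may therefore replace $\delta^{2/3}T^{1/3}$ by $\delta^{4/5}T^{1/5}$ in the choice of $B$. ∎

### C. Proof of Theorem IV.3

The lower bound follows from Theorem IV.2. For the upper bound, we may assume that $\Lambda$ exceeds a large absolute constant, since otherwise the cost bound $2T$ suffices. Set

$$
\kappa=\Big\lfloor\tfrac1{10}\log_2\Lambda\Big\rfloor,\qquad B=\big\lceil\tau+1+T\Lambda^{-2/3}\kappa^{-1/3}\big\rceil,\qquad\omega=\delta/B.
$$

We may likewise assume $B\le T$. Then

$$
\omega\le\Lambda^{-1/3}\kappa^{1/3},\qquad T/B\le\Lambda^{2/3}\kappa^{1/3},\qquad T\omega^2\le\kappa B. \tag{9}
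$$

We show that each phase has expected cost $O(B)$. There is no noise and minibatches are equal, so $\xi_k=0$ throughout.

**Phase 1: finding anchors.** Draw $\lambda$ uniformly from $\{2^j\Lambda^{-0.62}:0\le j<\kappa\}$. Then $\Lambda^{-0.62}\le\lambda\le\Lambda^{-0.52}$.

Run the basic rule through the first block $K_1$ with $T_1:=t_{K_1}\ge\kappa B/\lambda$. Then wait $\tau$ epochs at the origin, and set $p_i=u_{i,K_1}$.

Condition on $\lambda$. Since $T_1\le3\kappa B/\lambda$, Lemma A.2 and (9) give

$$
\Gamma=O(B+T_1\omega^2)=O\big(B+B\kappa^{5/3}\Lambda^{0.62-2/3}\big)=O(B).
$$

Put $\Delta(\lambda)=2V(\lambda)-V(2\lambda)$. The identity $\phi=2F_\lambda-F_{2\lambda}$ implies

$$
\phi(w)\le2\big(F_\lambda(w)-V(\lambda)\big)+\Delta(\lambda)\qquad(w\in\mathcal W). \tag{10}
$$

By (5), (6) and (10), the phase costs at most $O(B)+11T_1\Delta(\lambda)$.

The ratio $V(\lambda)/\lambda=\min_{\mathcal W}(\phi/\lambda+\frac12\|\cdot\|^2)$ is nonincreasing and lies in $[0,\frac12]$. Also,

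$$
\frac{\Delta(\lambda)}\lambda=2\left(\frac{V(\lambda)}\lambda-\frac{V(2\lambda)}{2\lambda}\right).
$$

These nonnegative terms sum to at most $1$ over the $\kappa$ values of $\lambda$. Hence

$$
\mathbb E[T_1\Delta(\lambda)]\le3\kappa B\,\mathbb E[\Delta(\lambda)/\lambda]\le3B.
$$

We record two properties of the anchors. First, (6) and (10) give

$$
\operatorname{avg}_i\phi(p_i)\le3\Gamma/T_1+\lambda=O(\lambda). \tag{11}
$$

Second, unrolling (2) shows that $v_{i,k}$ has weight $3t_k/((K_1+2)T_1)$ in $p_i$. Since $\|v_{i,k}-v_{j,k}\|\le2\delta/(\lambda t_k)$,

$$
\|p_i-p_j\|\le\frac{6\delta}{\lambda T_1}\le\frac{6\omega}\kappa. \tag{12}
$$

**Phase 2: calibration.** Let $M=\lceil B\Lambda^{-1/6}\rceil$. The assumption $\delta\ge T^{-1/6}$ is equivalent to $\delta\ge\Lambda^{-1/7}$. It gives $B\ge\Lambda^{4/21}\kappa^{-1/3}\ge\Lambda^{1/6}$. Hence $M\le2B\Lambda^{-1/6}$ and $nM\le B$.

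Let $K$ be the first index with $t_K\ge T$, and put

$$
T_2=Mt_K/B\le6T\Lambda^{-1/6}.
$$

All workers play their anchors for $T_2$ epochs. Let $h=\operatorname{avg}_j\nabla F(p_j)$. From the increment of $z_i$ over this phase, worker $i$ obtains $\hat h_i$ with $\|\hat h_i-h\|\le2\delta/T_2$.

By (11), the phase costs

$$
O(T_2\lambda)=O(T\Lambda^{-1/6-0.52})=O(B).
$$

**Phase 3: corrected updates.** Restart (2) with $\lambda=0$. Block $k$ now lasts $k(B+M)$ epochs and begins with $n$ consecutive slots of $kM$ epochs each. Worker $i$ plays $p_i$ in slot $i$ and plays $y_{i,k}$ in the rest of the block.

Over block $k$, the exact dual variable increases by $kBh_k+kMh$. Worker $i$ takes the increment of $z_i$ since the phase began and subtracts $(Mt_k/B)\hat h_i$. The result $\hat Z_{i,k}$ satisfies

$$
\|\hat Z_{i,k}-Z_k\|\le4\delta,\qquad Z_k=\sum_{l\le k}lBh_l.
$$

The mean increment of $z$ per epoch in slot $i$ is $h_k+(\nabla F(p_i)-\nabla F(y_{i,k}))/n$. Over all $n$ slots it is $h_k+(h-h_k)/n$. Subtracting the first from the second and multiplying by $n$ gives

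$$
\gamma_{i,k}-(\nabla F(p_i)-h).
$$

Let $\hat\gamma_{i,k}$ be the result of the same computation on $z_i$. By (1), (12) and smoothness,

$$
\|\hat\gamma_{i,k}-\gamma_{i,k}\|\le\frac{6\omega}\kappa+\frac{4n\delta}{kM}.
$$

Worker $i$ now chooses, breaking ties lexicographically,

$$
\tilde z_{i,k}\in\arg\min\Big\{\big\langle\hat\gamma_{i,k},\Pi(-z/60B)\big\rangle:\ \|z-\hat Z_{i,k}\|\le4\delta\Big\}.
$$

Lemma A.2 applies with $\delta'=8\delta$. Since $Z_k$ is feasible in this minimization,

$$
\big\langle\hat\gamma_{i,k},v_{i,k}-\Pi(-Z_k/60B)\big\rangle\le0.
$$

Also $\|v_{i,k}-\Pi(-Z_k/60B)\|\le\omega$. Thus $\chi_k\le\omega\operatorname{avg}_i\|\hat\gamma_{i,k}-\gamma_{i,k}\|$, and

$$
\sum kB\chi_k\le\frac{6t_K\omega^2}\kappa+4n\Lambda^{1/6}K\omega^2B.
$$

By (9), the first term is at most $18B$, and $K\omega^2\le3\Lambda^{-1/3}\kappa^{5/6}$. Since $n\Lambda^{1/6}\le\Lambda^{13/42}$ and $13/42<1/3$, the second term is $O(B)$. So is $K\delta'^2/B=64K\omega^2B$.

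Hence $\Gamma=O(B)$, and by (8) the plays at the points $y_{i,k}$ cost $O(B)$. Each worker spends $T_2$ epochs at its anchor, which costs $O(B)$ as in Phase 2. ∎

## Appendix B: Lower Bound Proofs

In each proof we fix the domain and the rule, and then draw the objective at random. A bound on the average regret gives the same bound for some fixed objective.

### A. Proof of Theorem IV.2

It suffices to prove a bound for each term separately.

**Staleness and noise.** These arguments are standard. Take $\mathcal W=[-1,1]$, an exact layer, and $f(w,x)=xw$. Let $x\sim\mathcal N(\pm\nu,\sigma^2)$ with a uniformly random sign.

With $\nu=1$, each of the first $\min\{T,\tau+1\}$ epochs has expected cost $1$. With $\sigma>0$ and $\nu=\min\{1,\sigma/(2\sqrt m)\}$, Pinsker's inequality bounds the total variation between the two laws of all $m$ samples by $1/2$. Every epoch then has expected cost at least $\nu/2$.

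**The objective.** For the consensus term, we may assume that $\Lambda$ exceeds a large absolute constant. Otherwise we decrease $\delta$ until $\Lambda$ equals that constant, which gives cost $\Omega(T)$. Set

$$
\kappa=4\log\Lambda,\qquad\rho=(108\kappa^2\Lambda)^{-1/3},\qquad\epsilon=\kappa\rho^2,
$$

$$
\vartheta_1=24\rho,\qquad\vartheta_2=\kappa\rho.
$$

For large $\Lambda$, we have $\vartheta_1,\vartheta_2\le1$ and $12/\Lambda\le\epsilon\le1/\kappa$.

Work in the space of symmetric $d\times d$ matrices with the Frobenius norm. Let

$$
\mathcal W=\{W\succeq0:\|W\|\le1\}.
$$

Draw a uniformly random orthonormal frame $a_1,a_2,a_1',a_2'$ in $\mathbb R^d$. The matrices

$$
A_1=a_1a_1^\top,\qquad A_2=a_2a_2^\top,\qquad A_3=\tfrac12\sum_{l=1}^2\big(a_la_l'^\top+a_l'a_l^\top\big)
$$

are orthonormal. Write $s_l=\langle A_l,W\rangle$, and note that $s_1,s_2\in[0,1]$ on $\mathcal W$. The loss is noiseless and equals

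$$
F(W)=\Phi(s_1)+\epsilon\big(s_2-\tfrac12\big)^2+\Psi(s_3),
$$

where

$$
\Phi(s)=\frac4{\kappa^2}\log\big(1+e^{\kappa(1/4-s)}\big),\qquad\Psi(s)=\int_0^{|s|}\min\{(q-\rho)_+,\rho\}\,dq.
$$

All three terms are nonnegative and convex. For large $\Lambda$, the function $F$ is $1$-smooth, and $\|\nabla F\|\le4/\kappa+\epsilon+\rho\le1$ on $\mathcal W$.

The inequality $q/(1+q)\le\log(1+q)$ and the definition of $\Phi$ give

$$
|\Phi'|\le\kappa\Phi,\qquad\Phi(s)\ge\frac1{2\kappa}\quad\text{for }s\le\tfrac18. \tag{13}
$$

Evaluating at $(A_1+A_2)/2$ gives

$$
\min_{\mathcal W}F\le\Phi(1/2)\le1/\Lambda\le\epsilon/12. \tag{14}
$$

**The layer.** Assign labels $\pi_i\in\{-1,0,1\}$ with $\sum_i\pi_i=0$ and at most one zero. At least two thirds of the labels are nonzero. For $l=1,2$, put

$$
a_{l,i}=a_l+\pi_i\vartheta_la_l',\qquad a_{l,i}'=a_l'-\pi_i\vartheta_la_l,\qquad A_{l,i}=a_{l,i}a_{l,i}^\top.
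$$

Then $\|A_{l,i}-A_l\|\le2\vartheta_l$.

Write $z(t)=\sum_{l=1}^3c_l(t)A_l$. Let $\tilde c_l(t)$ be $c_l(t)$ rounded toward zero to a multiple of $\delta/4$. The layer proposes

$$
z_i(t)=\tilde c_1(t)A_{1,i}+\tilde c_2(t)A_{2,i}. \tag{15}
$$

Let $t^\dagger$ be the first epoch in which some proposal violates (1). The layer delivers (15) before $t^\dagger$, and the exact $z(t)$ from $t^\dagger$ onward. It therefore always satisfies (1).

**What the workers cannot see.** Since $|c_l(t)|\le T$, the rounded coefficient sequences belong to a finite set that does not depend on $d$. Fix one such sequence, a worker $i$ and an epoch $t$. Let $W$ be the point that the rule would play on receiving (15) with that sequence.

This point depends only on $a_{1,i}$, $a_{2,i}$ and the shared randomness. Given these, $a'_{l,i}$ has squared norm at most $2$ and a uniformly random direction in a subspace of dimension $d-2$. Hence

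$$
\mathbb E\|Wa'_{l,i}\|^2\le\frac2{d-2}.
$$

Apply Markov's inequality and a union bound over all sequences, workers, epochs and both values of $l$. For large $d$, with probability at least $1/2$, all these norms are at most $\rho/2$. We work on this event.

The union bound includes the sequence that actually occurs. Since $s_3=\sum_la_l^\top Wa_l'$, every point played by worker $i$ in an epoch $t\le\min\{T,t^\dagger\}$ satisfies

$$
|s_3-\pi_i(\vartheta_1s_1+\vartheta_2s_2)|\le\rho.
$$

If $\pi_i=0$, this gives $\Psi'(s_3)=0$. If $\pi_i\ne0$ and $s_1\ge1/8$, it gives

$$
\pi_is_3\ge2\rho+\kappa\rho s_2\ge2\rho.
$$

The last step uses $s_2\ge0$, which is why the domain lies in the semidefinite cone. In this case,

$$
\Psi'(s_3)=\pi_i\rho,\qquad\Psi(s_3)\ge\rho(|s_3|-2\rho)\ge\epsilon s_2. \tag{16}
$$

**The cost.** Let $U(t)$ be the sum of $\operatorname{avg}_i\Phi(s_1)$ over the points played in the first $t$ epochs. For $t\le\min\{T,t^\dagger\}$, we have

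$$
|c_1(t)|\le\kappa U(t),\qquad|c_2(t)|\le\epsilon T,\qquad|c_3(t)|\le4\rho\kappa U(t).
$$

The first bound follows from (13), and the second from $s_2\in[0,1]$. For the third, $\sum_i\pi_i=0$ shows that the increment of $c_3$ equals $\operatorname{avg}_i[\Psi'(s_3)-\pi_i\rho]$. Each summand has magnitude at most $2\rho$ and vanishes unless $s_1<1/8$. In that case $1\le2\kappa\Phi(s_1)$ by (13).

If $U(t)\le\epsilon T$, the error of every proposal is therefore at most

$$
\frac\delta2+2\vartheta_1|c_1|+2\vartheta_2|c_2|+|c_3|\le\frac\delta2+54\kappa^2\rho^3T=\delta.
$$

There are now two cases.

- If $t^\dagger\le T$, then $U(t^\dagger)>\epsilon T$.
- If $t^\dagger>T$, consider any play by a worker with $\pi_i\ne0$. When $s_1<1/8$, its loss is at least $1/(2\kappa)\ge\epsilon/4$. Otherwise (16) gives loss at least $\epsilon[(s_2-\frac12)^2+s_2]\ge\epsilon/4$.

In both cases, $\sum_t\operatorname{avg}_iF(w_i(t))\ge\epsilon T/6$. By (14), the total cost is at least $\epsilon T/12$. Cost is nonnegative outside our event, so

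$$
\mathbb ER(T)\ge\frac{m\epsilon}{24}=\frac m{24}(108\Lambda)^{-2/3}(4\log\Lambda)^{-1/3}.\qquad∎
$$

### B. Proof of Theorem V.1

Let $N=\lceil\Lambda^{2/3}\rceil\le n$ and $G=1/(8\sqrt N)$. Let $\mathcal W$ be the unit ball, and draw a uniformly random orthonormal frame $a_1,\dots,a_N$. Define

$$
F(w)=\max\Big\{\sum_jq_j\langle a_j,w\rangle-\tfrac12\|q\|^2:\ q\ge0,\ \sum_jq_j=G\Big\}.
$$

The maximizer $q(w)$ is the projection of $(\langle a_j,w\rangle)_j$ onto a simplex, and $\nabla F(w)=\sum_jq_j(w)a_j$. So $F$ is convex, $1$-smooth and $G$-Lipschitz.

Evaluating at $-\sum_ja_j/\sqrt N$ gives $\min_{\mathcal W}F\le-1/(8N)$. If $\langle a_j,w\rangle\ge-G$ for some $j$, then $F(w)\ge-\frac32G^2$, and hence

$$
\phi(w)\ge\frac1{10N}. \tag{17}
$$

**Dual variables only.** Take $f=F$. Then $z(t)=\sum_jc_j(t)a_j$, where the $c_j(t)$ are nonnegative, nondecreasing, and sum to $Gt$.

Assign each worker an index $j(i)$, using each index at most $2n/N$ times. The layer rounds every coefficient down to a multiple of $\delta/(2\sqrt N)$. For worker $i$, it also deletes the $a_{j(i)}$ term while $c_{j(i)}(t)\le\delta/2$. This satisfies (1).

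At most $2GT/\delta\le N/4$ coefficients ever exceed $\delta/2$. So at least half of the workers never receive their assigned term.

Fix a worker $i$, an epoch, and a sequence of rounded coefficients with the $a_{j(i)}$ term deleted. The resulting play $w$ is independent of $a_{j(i)}$ given the other frame vectors.

The spherical cap bound [17, Lemma 2.2] states that $\Pr(\langle a,w\rangle>G)\le e^{-d'G^2/2}$ when $a$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $\|w\|\le1$. It gives

$$
\Pr\big(\langle a_{j(i)},w\rangle<-G\big)\le e^{-(d-N+1)G^2/2}. \tag{18}
$$

The number of sequences does not depend on $d$. For large $d$, a union bound shows that, with probability at least $1/2$, none of these events occurs. Then (17) holds for at least half of the workers in every epoch. Thus

$$
\mathbb ER(T)\ge\frac m{40N}\ge\frac m{80}\min\{1,\Lambda^{-2/3}\}.
$$

**Access to local gradients.** Now take $f(w,x)=F(w)+\langle x,w\rangle$ with $x\sim\mathcal N(0,\sigma^2I/d)$. The exact dual variable gains an additive noise term $\Xi(t)$, which the layer passes on unchanged. It suffices to replace (18) by a bound that still tends to zero with $d$.

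Fix a worker $i$ and a coefficient sequence as above. Simulate this worker with the resulting dual vectors, including $\Xi$, and with its own stochastic gradients at its simulated plays. The simulation agrees with the real run whenever that sequence is the one delivered.

Let $\mathbb P_1$ be the joint law of the frame, the shared randomness and the simulated observations. Let $\mathbb P_0$ be the law when $\nabla F$ is removed from the worker's own gradients. Inequality (18) holds under $\mathbb P_0$.

Condition on the frame, the shared randomness and $\Xi(1),\dots,\Xi(T)$. The worker's $b_0=\bar b/n$ noise vectors in one epoch are then jointly Gaussian, independently across epochs. Since $n\ge2$, their covariance satisfies

$$
\frac{\sigma^2}d\Big(I_{b_0}-\frac{\mathbf 1\mathbf 1^\top}{\bar b}\Big)\otimes I_d\ \succeq\ \frac{\sigma^2}{2d}I.
$$

Given the past, the two laws differ in each epoch by a mean shift of squared norm at most $b_0G^2$. A shift $v$ of a Gaussian with covariance $\Sigma$ has a likelihood ratio with second moment $\exp(v^\top\Sigma^{-1}v)$. Conditioning epoch by epoch and using $\sigma^2\ge8Tb_0$, we get

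$$
\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]\le\exp\Big(\frac{2dTb_0G^2}{\sigma^2}\Big)\le e^{dG^2/4}.
$$

By Cauchy–Schwarz, the event in (18) has $\mathbb P_1$-probability at most

$$
\exp\big(dG^2/8-(d-N+1)G^2/4\big).
$$

This tends to zero as $d\to\infty$, so the same union bound completes the proof. ∎
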